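# On the time a closed complex-balanced macrosystem needs to reach maximum entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entropy-linear programming (ELP) problems describe the equilibria of systems of many interacting agents. We estimate how long such a system takes to reach equilibrium from its worst initial state. The setting is a fixed stochastic mass-action network that conserves a positive mass and is complex balanced, with about $M$ agents and $M\to\infty$. The mixing time is always at most a power of $M$, with an exponent that depends on the network.

If the binomials of the reactions define a smooth scheme away from the origin, the spectral gap is bounded below uniformly in $M$. Otherwise the gap is $O(1/M)$ and the mixing time is at least linear. In the smooth case, the mixing time has order $\ln M$ if a combinatorial growth condition holds, and lies between $c\sqrt M$ and $CM$ if it fails. Neither condition involves the rate constants.

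**Keywords:** entropy-linear programming, macrosystem, complex balance, mixing time, spectral gap, binomial ideal.

## 1. Introduction

This paper concerns the dynamics behind the ELP problem studied by Gasnikov, Gasnikova, Nesterov and Chernov [1]. Their motivating example is the Ehrenfest model. It has $M$ independent agents, and after a time proportional to $M$ its state is within $O(M^{-1/2})$ of the solution of an ELP problem. They point out that the entropy description extends to stochastic chemical kinetics under generalized detailed balance, also called complex balance [2–4]. The solution of the ELP problem is a useful prediction only if the system reaches it, so one wants to know the waiting time in this generality.

We classify the waiting time for all complex-balanced mass-action networks that conserve a positive mass. Attach to a reaction $y\to y'$ the binomial $z^y-z^{y'}$. Call the network *regular* if these binomials define a smooth complex scheme away from the origin. Call a regular network *repelling* if a molecule of any species that vanishes on a component of this scheme can multiply at every nonzero nonnegative point of that component. Section 3 gives the precise definitions. For the worst state of mass between $M$ and $2M$, we prove the following bounds.

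| Network | Relaxation time | Mixing time |
|---|---|---|
| regular, repelling | at most $C$ | between $c\ln M$ and $C\ln M$ |
| regular, not repelling | at most $C$ | between $c\sqrt M$ and $CM$ |
| not regular | between $cM$ and $M^\theta$ | between $cM$ and $M^\theta$ |

The constants depend on the network and its rates. Thus exponentially slow mixing never occurs, and no network has a mixing time of order strictly between $\ln M$ and $\sqrt M$. The order $\sqrt M$ is attained.

Earlier estimates cover parts of this picture. Barbour, Brightwell and Luczak [5] prove cutoff for density-dependent chains started in the basin of an attracting fixed point. Bounds uniform in the number of particles are known for particular collision and recombination models [6, 7]. For the deterministic equations, exponential entropy decay holds in the absence of boundary equilibria [8]. Boundary equilibria are the subject of the global attractor conjecture (see [9]), which is not used here.

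At fixed volume and on infinite state spaces, there are results on exponential ergodicity [10], examples of slow mixing caused by the boundary [11], and recent proofs of positive recurrence [12, 13]. I know of no earlier polynomial bound for all the networks considered here, and of no necessary and sufficient condition for a uniform gap or for logarithmic mixing.

The main idea is to write the Dirichlet form in Fock space. There the gap measures the cost of dividing a polynomial by the reaction binomials, and smoothness enters through their syzygies. Binomial ideals were linked to Markov chains in [14], and the Fock representation goes back to Doi [15]. Our computation is a Bochner-type argument, in the spirit of [16]. Division with norm bounds has been studied in operator theory [17]. Lemma 5 adapts the Graver basis argument of [18].

Section 2 gives examples, and Section 3 states the problem. Section 4 collects auxiliary results. The main theorems are proved in Section 5 and discussed in Section 6. Section 7 contains concluding remarks.

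## 2. The Ehrenfest paradox for interacting agents

Write $e_i$ for one agent of species $i$, and let all rate constants equal one. The Ehrenfest model is $e_1\rightleftarrows e_2$, and it mixes in time of order $\ln M$. Compare it with
$$e_1+e_2\rightleftarrows 2e_2, \tag{E1}$$
$$e_1+e_3\rightleftarrows e_2+e_3,\qquad e_2+e_3\rightleftarrows 2e_3, \tag{E2}$$
$$e_1+k\,e_2\rightleftarrows (k+1)e_2,\qquad k\ge2. \tag{E3}$$

All three satisfy detailed balance. In each, the entropy is largest when the species are equally represented, but the times needed to get there differ.

In (E1), a single agent of species 2 starts an epidemic, and time of order $\ln M$ suffices. In (E2), a single agent of species 3 must first produce the species on which it feeds. This takes time of order $\sqrt M$, although the spectral gap is bounded below. In (E3), a state with $k$ agents of species 2 waits a time of order $M^{k-1}$ for its first jump. So no power of $M$ works for all networks, and the linear bound of the Ehrenfest example does not hold in general.

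## 3. The problem of convergence to equilibrium

Let $\mathbb N=\{0,1,\dots\}$. Products, quotients, roots and exponentials of vectors are coordinatewise. We write $z^y=\prod_i z_i^{y_i}$ and $|y|=\sum_i y_i$.

A network is a finite nonempty list of reactions $y_r\to y'_r$, where the *source* $y_r$ and the *product* $y'_r$ are distinct vectors in $\mathbb N^n$. These vectors are called *complexes*. Put $\zeta_r=y'_r-y_r$. The state $X\in\mathbb N^n$ jumps to $X+\zeta_r$ at rate
$$q_r(X)=k_rM^{1-|y_r|}\prod_i X_i(X_i-1)\cdots(X_i-y_{ri}+1),\qquad k_r>0 .$$
The generator is denoted by $\mathcal L$. Two assumptions hold throughout.

* **Closedness.** There is a positive integer vector $\mu$ with $\langle\mu,\zeta_r\rangle=0$ for all $r$. We call $\langle\mu,X\rangle$ the *mass* of $X$.
* **Complex balance.** There is $\xi>0$ such that the numbers $w_r=k_r\xi^{y_r}$ satisfy $\sum_{r:y_r=y}w_r=\sum_{r:y'_r=y}w_r$ for every complex $y$.

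Since $w$ is a positive circulation, every reaction lies on a directed cycle of complexes. Hence reachability is an equivalence relation $\sim$. It does not depend on $M$, and $X\sim X'$ implies $X+Z\sim X'+Z$ for $Z\in\mathbb N^n$.

We consider the classes $\Gamma$ of mass in $[M,2M]$. They contain $O(M^n)$ states in total. The vector $x=X/(M\xi)$ then lies in the compact set
$$\Omega=\{x\ge0:\ 1\le\langle\mu,\xi x\rangle\le2\}.$$
Throughout, $M$ is sufficiently large. The positive constants $c,C$ depend on neither $M$ nor $\Gamma$, and may change from line to line.

Put
$$\nu(X)=\prod_i\frac{(M\xi_i)^{X_i}}{X_i!},\qquad H=-\ln\nu,\qquad h(x)=\sum_i\xi_ix_i(\ln x_i-1).$$
Stirling's formula gives
$$Mh(x)\le H(X)\le Mh(x)+C\ln M. \tag{1}$$
From $\nu(X)q_r(X)=Mw_r\nu(X-y_r)$ we obtain, for finitely supported $f,g$,
$$-\sum_X\nu\, g\,\mathcal Lf=M\sum_Z\nu(Z)\sum_rw_r\,g(Z+y_r)\big(f(Z+y_r)-f(Z+y'_r)\big). \tag{2}$$
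Complex balance now shows that $\pi=\nu/\nu(\Gamma)$ is stationary on $\Gamma$, and that the Dirichlet form is
$$\mathcal E(f)=\frac{M}{2\nu(\Gamma)}\sum_Z\nu(Z)\sum_rw_r\big(f(Z+y_r)-f(Z+y'_r)\big)^2. \tag{3}$$
Here $f$ is extended by zero outside $\Gamma$.

**Definition 1.** *The relaxation time $t_{\rm rel}$ is the least constant such that $\operatorname{Var}_\pi f\le t_{\rm rel}\mathcal E(f)$ on every class. The mixing time $t_{\rm mix}$ is the least time at which, from every initial state, the law of the chain is within $1/4$ of $\pi$ in total variation.*

Let $p_r(z)=z^{y_r}-z^{y'_r}$. Let $V\subset\mathbb C^n$ be the common zero set of the $p_r$, and let $J(z)$ be their Jacobian matrix. The scaling $z\mapsto(t^{\mu_i}z_i)_i$, $t>0$, preserves the ideal of the $p_r$ and each irreducible component of $V$. For a component $Y$, let $D=D(Y)$ be the set of coordinates that vanish identically on $Y$. Let $S$ be its complement, and put $Y_+=Y\cap\mathbb R^n_+$.

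Suppose $z\ge0$ and $z_j=0$. A *$z$-reaction of $j$* is a reaction whose source is $e_j+y$ with $y$ supported in $\operatorname{supp}z$. Put $\kappa_r(z)=k_r(\xi z)^y$ for such a reaction.

**Definition 2.** *The network is regular if $\operatorname{rank}J(z)=n-\dim_zV$ for all $z\in V\setminus\{0\}$.*

*A regular network is repelling if the following holds for every component $Y$, every nonzero $z\in Y_+$ and every $j\in D$. There is a chain $j=j_0,\dots,j_l$ in $D$, with $l\ge0$, in which each species is produced by a $z$-reaction of the preceding one, and some $z$-reaction of $j_l$ produces at least two molecules from $D$.*

**Lemma 1.** *The total variation distance from $\pi$ at time $t$, starting from $X$, is at most $\pi(X)^{-1/2}e^{-t/t_{\rm rel}}$. Moreover,*
$$c\,t_{\rm rel}\le t_{\rm mix}\le CM\,t_{\rm rel}.$$

**Proof.** The first statement holds for every finite irreducible continuous-time chain [19]. By (1), $\pi(X)\ge e^{-CM}$, which gives the upper bound.

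For the lower bound, regard the inner sum in (2) as a fixed bilinear form on functions of complexes. It vanishes if either argument is constant on the connected components of the reaction graph. Modulo such functions, its quadratic form is positive definite. Hence
$$|\langle g,\mathcal Lf\rangle_\pi|\le C\sqrt{\mathcal E(g)\mathcal E(f)}.$$

Let $f$ have mean zero, and put $f_s=e^{s\mathcal L}f$ and $t=4t_{\rm mix}$. At time $t$ the total variation distance is at most $1/16$. So $e^{t\mathcal L}-\pi$ has norm at most $1/8$ on $L^\infty(\pi)$ and at most $2$ on $L^1(\pi)$. Interpolation gives $\|f_t\|\le\|f\|/2$ in $L^2(\pi)$. Since $\int_0^\infty\mathcal E(f_s)\,ds=\|f\|^2/2$,
$$\tfrac12\|f\|^2\le\langle f,f-f_t\rangle\le C\int_0^t\sqrt{\mathcal E(f)\mathcal E(f_s)}\,ds\le C\sqrt{t\,\mathcal E(f)}\,\|f\|.\quad ●$$

**Lemma 2.** $\mathcal LH(X)\le-cM\sum_rp_r(\sqrt x)^2+C$.

**Proof.** If $X\ge y_r$, put $a_r=\nu(X-y_r)/\nu(X)$ and $b_r=\nu(X-y_r)/\nu(X+\zeta_r)$. Otherwise put $a_r=0$ and $b_r=x^{y'_r}$. In both cases $a_r=x^{y_r}+O(1/M)$ and $b_r=x^{y'_r}+O(1/M)$. The inequality $\ln t\le2(\sqrt t-1)$ gives
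$$\mathcal LH=M\sum_rw_ra_r\ln\frac{b_r}{a_r}\le M\sum_rw_r\Big(b_r-a_r-(\sqrt{a_r}-\sqrt{b_r})^2\Big).$$
Complex balance gives $\sum_rw_r(b_r-a_r)=O(1/M)$. Finally, $\sqrt{a_r}-\sqrt{b_r}=p_r(\sqrt x)+O(M^{-1/2})$. ●

For a set $S$ of species, let $L_S\subset\mathbb R^S$ be the span of the $\zeta_r$ over reactions with both complexes supported in $S$. Let $W_S$ be the closure of $\exp(L_S^\perp)$ in $\mathbb R^S$. We identify $\mathbb R^S$ with a coordinate subspace of $\mathbb R^n$.

**Lemma 3 (see [20, Theorem 1]).** *For every $x\in\mathbb R_+^S$ there is a unique $x^*\in W_S$ with $\xi(x-x^*)\in L_S$. It satisfies*
$$h(x)-h(x^*)=\sum_i\xi_i\Big(x_i\ln\frac{x_i}{x_i^*}-x_i+x_i^*\Big).$$

In particular, $x_i>0$ implies $x_i^*>0$. Uniqueness and conservation of mass show that $x\mapsto x^*$ is continuous. If $\ker A=L_S$, then $u^*=\xi x^*$ solves the ELP problem
$$\sum_{i\in S}\Big(u_i\ln\frac{u_i}{\xi_i}-u_i\Big)\to\min,\qquad Au=A(\xi x),\quad u\ge0. \tag{4}$$

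## 4. Auxiliary results

The first two lemmas need no regularity.

**Lemma 4.** *Fix $\delta>0$. Suppose $\Gamma$ contains a state with all coordinates at least $\delta M$, and let $u^*$ solve (4) for this state, with $S=\{1,\dots,n\}$. Then*
$$\pi\big(\|X/M-u^*\|>\sigma/\sqrt M\big)\le0.005$$
*for a constant $\sigma$ depending only on $\delta$ and the network.*

**Proof.** In this proof the constants may depend on $\delta$. By Lemma 3 and compactness, $u^*\ge c$. Since $\ln(u^*/\xi)\perp L_S$, the measure $\pi$ is the product Poisson law with mean $Mu^*$, conditioned on $\Gamma$.

The class lies in one coset of the lattice generated by the $\zeta_r$. It contains every point of this coset within distance $cM$ of $Mu^*$. Indeed, the segment from the given state to such a point can be followed by bounded lattice steps. Each step is a bounded combination of reactions, and it can be carried out because all coordinates are of order $M$.

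Put $d=\|X-Mu^*\|$. The Poisson weight of $X$ is at least $cM^{-n/2}$ for $d\le\sqrt M$. It is at most $CM^{-n/2}e^{-cd^2/M}$ for $d\le cM$, and at most $e^{-cM}$ for larger $d$. Summing over the coset proves the claim. ●

**Lemma 5.** *Let $X^*$ minimize $H$ on $\Gamma$. Every $X\in\Gamma$ is joined to $X^*$ by a path of at most $CM$ reactions along which $H\le H(X)+C\ln M$.*

**Proof.** Consider the triples $(\alpha,\beta,\gamma)\in\mathbb N^{3n}$ with $\alpha+\gamma\sim\beta+\gamma$ and $\alpha+\beta\ne0$. By Dickson's lemma, this set has finitely many coordinatewise minimal elements. For each of them, fix a reaction path from $\alpha+\gamma$ to $\beta+\gamma$.

If $X\ne X^*$, choose a minimal triple below
$$\big((X-X^*)_+,\ (X^*-X)_+,\ \min(X,X^*)\big).$$
Then $X'=X-\alpha+\beta$ and $X''=X^*+\alpha-\beta$ both belong to $\Gamma$. In each coordinate they lie between $X$ and $X^*$, and $X'+X''=X+X^*$. The function $H$ is separable and convex on $\mathbb N^n$, so
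$$H(X')+H(X'')\le H(X)+H(X^*).$$
Therefore $H(X')\le H(X)$. Also, $X'$ is strictly closer to $X^*$ in the $\ell_1$ norm.

Repeat this step at most $CM$ times. Each step uses a bounded number of reactions, and each reaction changes $H$ by $O(\ln M)$. ●

A *syzygy* is a vector $(\sigma_r)$ of polynomials with $\sum_r\sigma_rp_r=0$. Let $N(z)$ be the space of values of syzygies at $z$. For $z\in V$, differentiation shows that $N(z)\subset\ker J(z)^T$.

**Lemma 6.** *For $z\in V$, we have $N(z)=\ker J(z)^T$ if and only if $\operatorname{rank}J(z)=n-\dim_zV$.*

**Proof.** Let $d$ be the rank, and suppose that $p_1,\dots,p_d$ have independent gradients at $z$. The quotient of the local ring at $z$ by these polynomials is regular of dimension $n-d$, hence a domain. Thus $\dim_zV=n-d$ exactly when every other $p_s$ vanishes in this quotient.

If they all vanish, clearing denominators gives one syzygy for each $s>d$. Their values at $z$ are independent, so they span $\ker J(z)^T$.

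Conversely, suppose that values of syzygies span this kernel. Choose syzygies whose entries with indices above $d$ form a square matrix that is invertible at $z$. Solving in the local ring expresses each $p_s$ through $p_1,\dots,p_d$. ●

For the rest of this section the network is regular. Then $V\setminus\{0\}$ is a manifold with tangent spaces $\ker J(z)$, and distinct components meet only at the origin. We consider only components with $Y_+\ne\{0\}$.

We also use a simple fact. If $z\in V$, then the source of a reaction is supported in $\operatorname{supp}z$ if and only if its product is. This follows from $z^{y_r}=z^{y'_r}$.

**Lemma 7.** *In each reaction, either both complexes are supported in $S$ or both contain a species from $D$. Furthermore, $Y_+=W_S$ and $\dim Y\le|S|-\dim L_S$.*

**Proof.** Points with support exactly $S$ are dense in $Y$. This gives the first claim. They lie in the subgroup of $(\mathbb C^*)^S$ defined by $z^{\zeta_r}=1$ for reactions inside $S$, which gives the dimension bound.

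The coordinatewise moduli of these points lie in $\exp(L_S^\perp)$, so $Y_+\subset W_S$. The set $W_S\setminus\{0\}$ is connected, lies in $V$ and meets $Y$. Hence it lies in $Y$. ●

In particular, the property $X_D=0$ holds either on all of a class or nowhere on it.

Fix $z\in Y_+\cap\Omega$. Put $P=\operatorname{supp}z$ and $T=S\setminus P$. In the next two lemmas we keep only the species in $S$ and the reactions inside $S$.

A $z$-reaction of $j\in T$ produces at least one molecule from $T$. Call it a *conversion* if it produces exactly one, and a *splitting* otherwise. Call $j\in T$ *composite* if a chain of conversions, possibly empty, leads from $j$ to a species that has a splitting. The other species of $T$ are *elementary*.

**Lemma 8.** *The following statements hold, with constants depending on $z$.*

*(a) There is $\omega\in L_S^\perp$ that vanishes on $P$ and is positive on $T$.*

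*(b) There is $\tau\ge0$, supported on the composite species, such that for each composite $j$,*
$$\sum_{z\text{-reactions of }j}\kappa_r(z)\big(\langle\tau,y'_r\rangle-\tau_j\big)=-1.$$

*(c) If $x\in\mathbb R_+^S$ and its point $x^*$ are sufficiently close to $z$, then $x_i\le Cx_i^*$ for every non-composite $i$, and*
$$\|\sqrt x-\sqrt{x^*}\|\le C\|p(\sqrt x)\|. \tag{5}$$

**Proof.** (a) If there is no such $\omega$, the theorem of the alternative gives $\zeta\in L_S$ with $\zeta_T\ge0$ and $\zeta_T\ne0$. But $x^\zeta=1$ on $\exp(L_S^\perp)$, whereas $x^\zeta\to0$ as $x\to z$. This contradicts $z\in W_S$.

(b) Take a complex that contains exactly one molecule from $T$, and suppose this molecule is elementary. Follow any directed cycle starting from that complex. Every step is a conversion between elementary species. Since every reaction lies on a cycle, the elementary species form strongly connected groups $T_1,\dots,T_k$. Any reaction having such a complex as source or product is a conversion within one group. In particular, conversions of composite species give composite species.

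Consider the branching process in which molecules from $T$ undergo their $z$-reactions at rates $\kappa_r(z)$. A composite molecule splits after a finite mean time. By (a), its descendants split a bounded number of times. Let $\tau_j$ be the expected time integral of the number of composite molecules, starting from one molecule $j$. It is finite, and conditioning on the first jump gives the equation.

(c) We first compute the kernel of the Jacobian $J_S$ of the restricted network at $s=\sqrt z\in Y_+$.

Reactions inside $P$ impose $v_P/s_P\perp L_P$. The other reactions impose equations on $v_T$ only. These force $v_j=0$ for composite $j$. On each group $T_l$ they leave exactly one line, spanned by a positive vector. Strong connectivity shows that there is at most one line. For existence, let points of $\exp(L_S^\perp)$ tend to $s$, and take a limit of their normalized restrictions to $T_l$. Thus
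$$\dim\ker J_S(s)=|P|-\dim L_P+k.$$

Choose a matrix $A$ with kernel $L_S$, and consider its columns modulo the span of the columns in $P$. All columns from $T_l$ have the same image $\bar a_l$. By induction on $\omega_j$, the image of a composite column is a sum of at least two of the $\bar a_l$, with repetitions allowed. Hence
$$\operatorname{rank}A\le\operatorname{rank}A_P+k\le|P|-\dim L_P+k=\dim\ker J_S(s)\le\dim Y\le\operatorname{rank}A.$$
The penultimate inequality holds because $\ker J_S(s)$, extended by zero on $D$, lies in $\ker J(s)$. The last one is Lemma 7.

So equality holds throughout. Consequently $L_S\cap\mathbb R^P=L_P$, and the $\bar a_l$ are independent. We obtain conservation laws $\omega^l\in L_S^\perp\cap\mathbb N^S$ that vanish on $P$ and agree, on elementary species, with the indicator of $T_l$. Put
$$n_l=\langle\omega^l,\xi x\rangle=\langle\omega^l,\xi x^*\rangle.$$

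Choose $j_l\in T_l$. Apply the equations $p_r(x^*)=0$ along conversions and splittings. They give $x_j^*\asymp\prod_l(x^*_{j_l})^{\omega^l_j}$ for $j\in T$. Therefore $x_j^*\asymp n_l$ for $j\in T_l$. This proves $x_i\le Cx_i^*$ for elementary $i$. For $i\in P$ it is immediate.

Suppose (5) fails. Take a sequence with $x,x^*\to z$ such that $\Delta=\sqrt x-\sqrt{x^*}\ne0$ and $p(\sqrt x)=o(\|\Delta\|)$. We may assume $\Delta/\|\Delta\|\to v$. Then $v$ is a unit vector in $\ker J_S(s)$.

Dividing $A\big(\xi\Delta(\sqrt x+\sqrt{x^*})\big)=0$ by $\|\Delta\|$ and passing to the limit gives $\xi sv\in L_S\cap\mathbb R^P=L_P$. Together with $v_P/s_P\perp L_P$, this yields $\sum_{i\in P}\xi_iv_i^2=0$.

Thus $v$ is nonzero and of one sign on some $T_l$. In particular, $n_l>0$ eventually. Now consider
$$\sum_j\omega^l_j\xi_j\Delta_j\big(\sqrt{x_j}+\sqrt{x_j^*}\big)=0.$$
The terms from $T_l$ have one sign and size at least $c\|\Delta\|\sqrt{n_l}$. The remaining terms come from composite species and are $o(\|\Delta\|\sqrt{n_l})$. This is a contradiction. ●

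Inequality (5) controls a Hellinger distance, which can be smaller than the excess entropy by a factor $\ln M$. The next lemma avoids this loss by correcting the entropy.

**Lemma 9.** *There is $\delta_0>0$ with the following property. Let $\Gamma$ be supported in $S$, let $x^*$ be its point from Lemma 3, and put $\mathcal K(X)=M(h(x)-h(x^*))$. Then there is a function $\Phi$ on $\Gamma$ such that*
$$\mathcal K\le H-Mh(x^*)\le\Phi\le C\mathcal K+C\ln M,$$
*and $\mathcal L\Phi\le-c\Phi+C\ln M$ whenever $\|x-x^*\|\le\delta_0$.*

**Proof.** By compactness of $Y_+\cap\Omega$, it suffices to treat the case where $x$ and $x^*$ are within a small distance $\delta$ of a fixed $z$.

Put $m_i=M\xi_ix_i^*$. Species with $m_i=0$ never occur in $\Gamma$ and can be omitted. Define
$$\ell_i(t)=\ln_+\frac{t}{2m_i},\qquad B_i=X_i\ell_i(X_i),\qquad R=1+\sum_i\big(\sqrt{X_i}-\sqrt{m_i}\big)^2,$$
$$U=\sum_j\tau_j\sum_{t=1}^{X_j}\ell_j(t).$$
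Let $B$ be the sum of the $B_j$ over composite $j$, and let $g$ be the largest entry of any complex. We use three elementary estimates.

* If $\ell_i(X_i+g)>0$, then $X_i\le CR$. Indeed, either $X_i\le3g$ or $X_i>3m_i/2$.
* If $i$ is not composite, then $B_i\le CR$. This follows from the first estimate and Lemma 8(c).
* We have $U\le CB\le C\mathcal K$ and $\mathcal K\le C(R+B)$. To see this, use Lemma 3 and treat $X_i\le2m_i$ and $X_i>2m_i$ separately.

To estimate $\mathcal LU$, first remove the source of a reaction and then add its product. Removal never increases $U$. For a $z$-reaction of a composite species $i$, it decreases $U$ by $\tau_i\ell_i(X_i)$. Adding the product increases $U$ by at most $\sum_j\tau_jy'_{rj}\ell_j(X_j+g)$.

We claim that, whenever $q_r>0$ and $y'_{rj}\ge1$,
$$q_r\ell_j(X_j+g)\le q_r\sum_iy_{ri}\ell_i(X_i)+CR. \tag{6}$$
We may assume that the left side is positive, so that $X_j\le CR$. Since $p_r(\sqrt{x^*})=0$, we have $Mp_r(\sqrt x)^2\le CR$. Hence
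$$q_r\le CMx^{y_r}\le C\big(Mx^{y'_r}+Mp_r(\sqrt x)^2\big)\le C(X_j+R)\le CR.$$
Also $M(x^*)^{y_r}=M(x^*)^{y'_r}\le Cm_j$, and therefore
$$q_r/m_j\le C\prod_i(X_i/m_i)^{y_{ri}}.$$
Inserting these two bounds into
$$q_r\ln\frac{X_j+g}{2m_j}\le q_r\ln\frac{q_r}{m_j}+X_j+g$$
proves (6).

Now consider a term $q_r\ell_i(X_i)$ with $y_{ri}\ge1$.

* If $i$ is not composite, the term is at most $CB_i\le CR$.
* If $i$ is composite and the source contains another molecule from $T$, the term is at most $C\delta B_i$.
* Otherwise $r$ is a $z$-reaction of the composite species $i$, and the term equals $(\kappa_r(z)+O(\delta+1/M))B_i$.

Lemma 8(b) therefore gives $\mathcal LU\le-B/2+CR$ for small $\delta$. Lemma 2 and (5) give $\mathcal LH\le-cR+C$.

Take $\Phi=H-Mh(x^*)+\epsilon U$ with a small constant $\epsilon>0$. Then
$$\mathcal L\Phi\le-c(R+B)+C\le-c'\Phi+C\ln M.$$
The two-sided bounds follow from (1) and $U\le C\mathcal K$. ●

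**Lemma 10.** *Let the network be repelling, and let $D\ne\emptyset$. There are $\delta_1>0$ and a function $\Psi$, with $0\le\Psi\le C\ln M$, such that $\mathcal L\Psi\ge c$ whenever $X_D\ne0$ and $x$ is within $\delta_1$ of $Y_+\cap\Omega$.*

**Proof.** Define a matrix $G(x)$ on $\mathbb R^D$ by
$$(G(x)v)_j=\sum_{r:(y_r)_D=e_j}k_r(\xi x)^{y_r-e_j}\big(\langle v,(y'_r)_D\rangle-v_j\big).$$
For $x\ge0$ it is the mean generator of a branching process, which has no deaths by Lemma 7. Thus
$$v(x)=\int_0^1e^{tG(x)}\mathbf 1\,dt$$
is smooth and at least $\mathbf 1$. By the repelling property, $G(x)v(x)=e^{G(x)}\mathbf 1-\mathbf 1$ is positive on $Y_+\cap\Omega$. It is therefore at least $c_0\mathbf 1$ on a neighbourhood of that set.

Put $N=|X_D|\ge1$ and $Z=\langle v(x),X_D\rangle$, so that $Z\asymp N$. Let $x$ be within $\delta_1$ of $Y_+\cap\Omega$. Then $N\le C\delta_1M$. The contributions to $\mathcal LZ$ are as follows.

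* Reactions with one molecule from $D$ in the source contribute at least $(c_0-C\delta_1-C/M)N$.
* Reactions with more such molecules have total rate $O(\delta_1N)$ and change $Z$ by $O(1)$.
* Reactions inside $S$ change only $v(x)$. Their drift $\sum_rw_rx^{y_r}\zeta_r$ vanishes on $Y_+$ by complex balance. So they contribute $O((\delta_1+1/M)N)$.

Thus $\mathcal LZ\ge c_0N/2$ for small $\delta_1$. The jumps of $Z$ are bounded, and the sum of their squares, weighted by the rates, is at most $CN$. For a large constant $K$, the function $\Psi=\ln(Z+K)$ therefore satisfies
$$\mathcal L\Psi\ge\frac{c_0N}{2(Z+K)}-\frac{CN}{(Z+K)^2}\ge c.\quad ●$$

## 5. Main results

**Theorem 1.** *For every closed complex-balanced network there is $\theta$ such that $t_{\rm rel}\le M^\theta$ and $t_{\rm mix}\le M^\theta$ for all large $M$.*

**Proof.** Start from $\operatorname{Var}_\pi f\le\sum_X\pi(X)(f(X)-f(X^*))^2$, and use the paths of Lemma 5. Every transition on the path from $X$ has stationary flow at least $M^{-C}\pi(X)$. There are $O(M^n)$ paths, each of length $O(M)$. Cauchy–Schwarz gives $\operatorname{Var}_\pi f\le M^{C}\mathcal E(f)$. Now apply Lemma 1. ●

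**Theorem 2.** *Let the network be closed and complex balanced. If it is regular, then $t_{\rm rel}\le C$. Otherwise $t_{\rm rel}\ge cM$ for all large $M$.*

**Proof.** Equip the polynomials on $\mathbb C^n$ with the scalar product of $L^2(\gamma)$, where $\gamma$ is the probability measure with density proportional to $\exp(-M\sum_i\xi_i|z_i|^2)$. Monomials are orthogonal, and $\|z^X\|^2=1/\nu(X)$. Write $\phi^*$ for the adjoint of multiplication by $\phi$. In particular, $z_i^*=(M\xi_i)^{-1}\partial_i$.

To a function $f$ assign the polynomial $F=\sum_Xf(X)\nu(X)z^X$. Then $\|F\|^2=\sum_X\nu|f|^2$, and
$$p_r^*F=\sum_Z\big(f(Z+y_r)-f(Z+y'_r)\big)\nu(Z)z^Z.$$
Let $\mathcal F$ be the span of the monomials of mass in $[M,2M]$. The operator $\Lambda=\sum_rp_rp_r^*$ preserves $\mathcal F$. Its kernel consists of the functions that are constant on classes. If $\lambda$ is its smallest positive eigenvalue, then (3) gives
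$$t_{\rm rel}\asymp\frac1{M\lambda}. \tag{7}$$

*The regular case.* On polynomials of mass $O(M)$, the operators $z_i$ and $z_i^*$ have bounded norms. For fixed polynomials $\phi,\psi$, the Leibniz rule gives, in operator norm on that space,
$$\phi^*\psi=\psi\phi^*+\frac1M\sum_i\xi_i^{-1}(\partial_i\psi)(\partial_i\phi)^*+O(M^{-2}). \tag{8}$$
In particular, changing the order of such factors costs $O(1/M)$.

Let $F\in\mathcal F$, put $G_r=p_r^*F$, and normalize so that $\sum_r\|G_r\|^2=\langle\Lambda F,F\rangle=1$. Apply (8) to
$$\|\Lambda F\|^2=\sum_{r,s}\langle p_s^*p_rG_r,G_s\rangle.$$
Using $p_s^*G_r=p_r^*G_s$, and reordering the first-order term, we get
$$\|\Lambda F\|^2=\sum_{r,s}\|p_s^*G_r\|^2+\frac1M\sum_i\xi_i^{-1}\Big\|\sum_r(\partial_ip_r)G_r\Big\|^2+O(M^{-2}). \tag{9}$$
Moreover,
$$\|p_s^*G_r\|^2\ge M^{-1}\|p_s^*G_r\|^2=M^{-1}\|p_sG_r\|^2+O(M^{-2}).$$

For any fixed syzygy $\sigma$ we have $\sum_r\sigma_r^*G_r=0$. Taking the squared norm and reordering gives
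$$0=\sum_{r,s}\langle\sigma_sG_r,\sigma_rG_s\rangle+O(1/M)=\int\Big|\sum_r\overline{\sigma_r}\,G_r\Big|^2d\gamma+O(1/M).$$

Choose finitely many generators $\sigma^k$ of the syzygy module, and define
$$Q_z(v)=\|p(z)\|^2\|v\|^2+\sum_i\xi_i^{-1}\Big|\sum_r\partial_ip_r(z)v_r\Big|^2+\sum_k\Big|\sum_r\overline{\sigma_r^k(z)}\,v_r\Big|^2.$$
Together with (9), the preceding estimates show that
$$\|\Lambda F\|^2\ge\frac1M\int Q_z(G(z))\,d\gamma-CM^{-2}. \tag{10}$$

The form $Q_z$ is positive definite for $z\ne0$. Indeed, suppose $Q_z(v)=0$ with $v\ne0$. Then $z\in V$, $v\in\ker J(z)^T$ and $v\perp N(z)$, contrary to Lemma 6. Hence $Q_z(v)\ge c\|v\|^2$ on the compact shell
$$1/2\le\sum_i\mu_i\xi_i|z_i|^2\le3.$$

The complement of this shell carries only $O(1/M)$ of $\int\|G(z)\|^2d\gamma$. To see this, note that monomials remain orthogonal on the complement. Under the normalized measure $|z^X|^2d\gamma$, the variables $M\xi_i|z_i|^2$ are independent gamma variables with shapes $X_i+1$. The monomials of $G_r$ have mass in $[M-C,2M]$, so Chebyshev's inequality applies.

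Thus (10) gives $\|\Lambda F\|^2\ge(c/M)\langle\Lambda F,F\rangle$. It follows that $\lambda\ge c/M$, and (7) gives $t_{\rm rel}\le C$.

*The non-regular case.* Let regularity fail at $a\ne0$. Rescale so that $\sum_i\mu_i\xi_i|a_i|^2=3/2$. By Lemma 6, there is $b\in\ker J(a)^T\setminus N(a)$. Choose a linear functional $\ell$ that vanishes on $N(a)$ and has $\ell(b)=1$. The polynomial $\phi=\sum_rb_rp_r$ vanishes to second order at $a$.

Let $K(z)=\exp(M\sum_i\xi_iz_i\bar a_i)$. It is the reproducing kernel at $a$, so $\psi(a)=\langle\psi,K\rangle$ and $K(a)=\|K\|^2$. The probability measure $|K|^2d\gamma/\|K\|^2$ is Gaussian with centre $a$ and variance $O(1/M)$. Hence
$$\|\phi K\|^2\le CM^{-2}\|K\|^2.$$

Let $g$ be the orthogonal projection of $\phi K$ onto $\mathcal F$. Then $g=\sum_rb_rp_rK_r$, where $K_r$ is the part of $K$ with mass in $[M,2M]-\langle\mu,y_r\rangle$. The ratio $K_r(a)/K(a)$ is the probability that a vector of independent Poisson variables with means $M\xi_i|a_i|^2$ has mass in this interval. It therefore tends to one.

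The polynomial $g$ is orthogonal to $\ker\Lambda$. Write $g=\Lambda F=\sum_rp_rG_r$ with $G_r=p_r^*F$. Then
$$\sum_r\|G_r\|^2=\langle\Lambda F,F\rangle\le\|g\|^2/\lambda\le CM^{-2}\|K\|^2/\lambda.$$

The vector $(G_r-b_rK_r)$ is a syzygy. Hence $\ell(G(a))=(1+o(1))\|K\|^2$. Since $|G_r(a)|\le\|G_r\|\|K\|$, this gives $\sum_r\|G_r\|^2\ge c\|K\|^2$. Therefore $\lambda\le CM^{-2}$, and (7) completes the proof. ●

**Theorem 3.** *Let the network be closed and complex balanced. For all large $M$:*

*(i) if it is regular and repelling, then $c\ln M\le t_{\rm mix}\le C\ln M$;*

*(ii) if it is regular but not repelling, then $c\sqrt M\le t_{\rm mix}\le CM$;*

*(iii) if it is not regular, then $t_{\rm mix}\ge cM$.*

**Proof.** Part (iii) and the upper bound in (ii) follow from Theorem 2 and Lemma 1.

*Upper bound in (i).* Fix $\Gamma$. Call a component $Y$ *terminal* if $X_{D(Y)}=0$ on $\Gamma$. This includes the case $D(Y)=\emptyset$.

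Choose a small $\delta>0$, so that the $\delta$-neighbourhoods of the sets $Y_+\cap\Omega$ are disjoint and Lemma 10 applies in them. Let $\chi_Y$ be a smooth function with values in $[0,1]$, supported in the $\delta$-neighbourhood and equal to one on the $\delta/2$-neighbourhood. Put
$$\Theta(X)=\frac{K\ln M}{M}H(X)-\sum_{Y\text{ not terminal}}\chi_Y(x)\Psi_Y(X).$$
For fixed $K$ and $\delta$, we have $|\Theta|=O(\ln M)$.

In the $\delta/4$-neighbourhood of a non-terminal component, Lemmas 2 and 10 give $\mathcal L\Theta\le-c$. Outside all the $\delta/4$-neighbourhoods, Lemma 2 gives $\mathcal LH\le-c_\delta M$. Also,
$$\mathcal L(\chi_Y\Psi_Y)\ge\chi_Y\mathcal L\Psi_Y-C_\delta\ln M\ge-C_\delta\ln M,$$
because the total jump rate is $O(M)$ and each jump changes $\chi_Y$ by $O(1/M)$.

For large $K$, therefore, $\mathcal L\Theta\le-c$ until the chain enters the $\delta/4$-neighbourhood of a terminal component. By Dynkin's formula and Markov's inequality, it does so within time $C\ln M$ with probability at least $0.95$.

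At that moment apply Lemma 9. By continuity of $x\mapsto x^*$, we have $\Phi\le\eta M$, where $\eta$ can be made arbitrarily small by the choice of $\delta$. Stop the chain when either
$$\Phi\le C_1\ln M\qquad\text{or}\qquad\|x-x^*\|>\delta_0.$$
For large $C_1$, the stopped process $e^{ct/2}\Phi$ is a nonnegative supermartingale.

In the second stopping event, $\Phi\ge\mathcal K\ge c\delta_0^2M$. So this event has probability at most $0.05$ when $\eta$ is small. The probability of not having stopped after time $C\ln M$ is also at most $0.05$.

In the first stopping event, $H(X)-\min_\Gamma H\le C_1\ln M$, so $\pi(X)\ge M^{-C}$. From such a state, Theorem 2 and Lemma 1 give total variation distance at most $0.01$ after a further time $C\ln M$. The strong Markov property bounds the total distance by $0.16$.

*Lower bound in (i).* Start with $X/M$ converging to a positive vector of mass $3/2$ that does not solve its problem (4). Let $u(t)$ solve $\dot u=\sum_rk_ru^{y_r}\zeta_r$ with $u(0)=X/M$.

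The vector field is Lipschitz on the relevant compact set and vanishes at $u^*$. Hence $\|u(t)-u^*\|\ge ce^{-Ct}$. The martingale part of $X(t)/M$ has variance $O(t/M)$, and its drift differs from this vector field by $O(1/M)$. Gronwall's inequality gives
$$\mathbf E\|X(t)/M-u(t)\|\le Ce^{Ct}M^{-1/2}.$$
At $t=c\ln M$, with $c$ small, the distance from $X(t)/M$ to $u^*$ thus exceeds $M^{-1/4}$ with probability tending to one. Compare this with Lemma 4.

*Lower bound in (ii).* Let the repelling property fail at $z\in Y_+$, scaled so that $\langle\mu,\xi z\rangle=3/2$. Put $P=\operatorname{supp}z$ and $T=S\setminus P$. There is a nonempty set $D_0\subset D$, strongly connected by $z$-reactions, such that every $z$-reaction of a species in $D_0$ produces exactly one molecule from $D$, again in $D_0$. Start from
$$X(0)=\lfloor M\xi z\rfloor+e_j,\qquad j\in D_0.$$

We first show that this class contains a state with $h(x)\le h(z)-\eta$, for a constant $\eta>0$. There are two cases.

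Suppose some $z$-reaction of $D_0$ produces a molecule from $T$. Complete it to a closed walk in $D_0$ through $j$. The net change $\zeta$ of the walk has $\zeta_D=0$, $\zeta_T\ge0$ and $\zeta_T\ne0$. The walk consumes only species from $P$, so it can be repeated $\lfloor\epsilon M\rfloor$ times for small $\epsilon$. The derivative of $h$ at $z$ in the direction $\zeta/\xi$ is $-\infty$. This proves the claim in this case.

Otherwise, following cycles shows that every reaction with a complex of the form $e_i+y$, where $i\in D_0$ and $\operatorname{supp}y\subset P$, has both complexes of that form. These reactions give the only rows of $J(z)$ that involve $D_0$. The corresponding equations are $z^yv_i=z^{y'}v_{i'}$.

If the net change of every closed walk satisfied $z^\zeta=1$, these equations would have a nonzero solution supported on $D_0$. This is impossible, because $\ker J(z)$ is tangent to $Y$. So some closed walk has a net change $\zeta$, supported in $P$, with $\ln z^\zeta\ne0$. This number is the derivative of $h$ in the direction $\zeta/\xi$. Reachability is symmetric, so we can move $\lfloor\epsilon M\rfloor$ times by whichever of $\pm\zeta$ decreases $h$. This proves the claim.

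By (1), it follows that
$$\pi\big(h(x)\le h(z)-\eta/2\big)\to1. \tag{11}$$

Now run the chain until the first reaction whose source contains both a molecule from $D$ and a molecule from $T$. Before that time there is exactly one molecule from $D$, and its $z$-reactions occur at total rate at most $C$.

Only these reactions change $\langle\omega,X_S\rangle$, where $\omega$ is from Lemma 8(a), and this quantity starts at zero. So the expected number of molecules from $T$ at time $t$, before stopping, is at most $Ct$. The stopping reactions have total rate at most $C|X_T|/M$. The probability of stopping by time $t$ is therefore at most $Ct^2/M$.

Take $t=c\sqrt M$ with $c$ small. With probability at least $0.9$, the chain has not stopped and at most $\sqrt M$ reactions have involved $D$. On this event, $X(t)/M$ is within $O(M^{-1/2})$ of $\xi z+L_S$. Lemmas 3 and 7 and compactness give $h(x)\ge h(z)-o(1)$. Comparison with (11) proves $t_{\rm mix}\ge c\sqrt M$. ●

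## 6. Discussion of the main results

The theorems give a general form of the Ehrenfest statement in [1].

**Corollary.** *Fix a closed complex-balanced network and $\delta>0$. Suppose a class of mass in $[M,2M]$ contains a state with all coordinates at least $\delta M$, and let $u^*$ solve (4) with all species included. There is $\sigma$, depending only on the network and $\delta$, such that for all large $M$, every initial state in this class and every $t\ge8t_{\rm mix}$,*
$$\mathbf P\Big(\big\|X(t)/M-u^*\big\|\le\frac{\sigma}{\sqrt M}\Big)\ge0.99.$$
*Polynomial time always suffices. Linear time suffices for regular networks, and logarithmic time for repelling ones.*

**Proof.** At time $8t_{\rm mix}$ the total variation distance is at most $2^{-8}$. Apply Lemma 4 and Theorems 1 and 3. ●

**The correspondence matrix.** In the exchange model behind the transport ELP problem [1, 21], species are pairs of a residential district and a work district. The reactions are
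$$e_{ij}+e_{kl}\rightleftarrows e_{il}+e_{kj},\qquad i\ne k,\ j\ne l.$$
Their binomials are the $2\times2$ minors. So $V$ is the irreducible variety of matrices of rank at most one, and $D=\emptyset$. At a point with $z_{ij}\ne0$, the minors containing that entry have independent gradients, and their number is the codimension of $V$.

The network is therefore regular and repelling. For fixed districts and fixed positive balanced rates, it mixes in time $O(\ln M)$. This is uniform over all initial tables and all margins, including arbitrarily unbalanced ones.

**The examples of Section 2.** For (E1), $V$ consists of the lines $z_2=0$ and $z_1=z_2$, and the network is regular and repelling. For (E3), regularity fails on $z_2=0$. For (E2), $V$ consists of the plane $z_3=0$ and the line $z_1=z_2=z_3$. This network is regular, but the repelling property fails at $(1,0,0)$.

The mixing time of (E2) has order exactly $\sqrt M$. Classes with $X_3=0$ are singletons. On any other class, use the clock $ds=X_3\,dt/M$. In this clock one agent stays in species 3, while all the others perform independent rate-one walks on the path $1-2-3$.

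Thus $X_3(s)-1$ is a sum of independent indicators, with mean $m(s)\ge cM\min(s^2,1)$. Consequently,
$$\mathbf E\frac1{X_3(s)}=\int_0^1\mathbf E\,t^{X_3(s)-1}\,dt\le\min\{1,1/m(s)\}.$$
The mean real time $\mathbf E\int M\,ds/X_3(s)$ needed to reach $s=C\ln M$ is therefore $O(\sqrt M)$.

At that moment the law is close to a multinomial law, whose ratio to $\pi$ is proportional to $X_3$. Hence $\pi(X)\ge M^{-C}$ with high probability. Lemma 1 and Theorem 2 then give $t_{\rm mix}=O(\sqrt M)$.

**Why complex points are needed.** Consider
$$2e_1\rightleftarrows2e_2,\qquad e_1+2e_3\rightleftarrows e_2+2e_3.$$
The rank condition holds at every nonzero nonnegative point of $V$, but fails at $(1,-1,0)$. The corresponding slow variable is the parity of $X_1$. When $X_3=2$, it changes only at rate $O(1/M)$. Macroscopic concentrations do not detect this obstruction.

## 7. Concluding remarks

The network is fixed throughout, and the proofs give no useful dependence of the constants on its size. The exponent in Theorem 1 comes from Dickson's lemma and is not claimed to be optimal. The exact order of the mixing time in cases (ii) and (iii) is not determined in general. The proof of Theorem 2 suggests looking for the exponent of the relaxation time among the local invariants of the singularities of the reaction ideal.

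The lower bounds concern the worst initial state. A network in case (ii) or (iii) may still equilibrate quickly from typical states. Closedness supplies the compactness and the polynomial count of states used in the proofs, so networks with inflow and outflow would need additional arguments.

## References

1. *Gasnikov A.V., Gasnikova E.V., Nesterov Yu.E., Chernov A.V.* Efficient numerical methods for entropy-linear programming problems // Comput. Math. Math. Phys. 2016. V. 56. Russian preprint: arXiv, October 2014.
2. *Horn F., Jackson R.* General mass action kinetics // Arch. Rational Mech. Anal. 1972. V. 47. P. 81–116.
3. *Malyshev V.A., Pirogov S.A.* Reversibility and irreversibility in stochastic chemical kinetics // Russian Math. Surveys. 2008. V. 63. No. 1.
4. *Anderson D.F., Craciun G., Kurtz T.G.* Product-form stationary distributions for deficiency zero chemical reaction networks // Bull. Math. Biol. 2010. V. 72. P. 1947–1970.
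5. *Barbour A.D., Brightwell G., Luczak M.* Convergence to equilibrium for density dependent Markov jump processes // arXiv preprint, 2025.
6. *Caputo P.* On the spectral gap of the Kac walk and other binary collision processes // ALEA. 2008. V. 4. P. 205–222.
7. *Caputo P., Parisi D.* Nonlinear recombinations and generalized random transpositions // Ann. H. Lebesgue. 2024. V. 7.
8. *Desvillettes L., Fellner K., Tang B.Q.* Trend to equilibrium for reaction-diffusion systems arising from complex balanced chemical reaction networks // SIAM J. Math. Anal. 2017. V. 49.
9. *Craciun G.* Toric differential inclusions and a proof of the global attractor conjecture // arXiv:1501.02860.
10. *Anderson D.F., Cappelletti D., Fan W.-T.L., Kim J.* A new path method for exponential ergodicity of Markov processes on $\mathbb Z^d$, with applications to stochastic reaction networks // arXiv preprint, 2023.
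11. *Fan W.-T.L., Kim J., Yuan C.* Boundary-induced slow mixing for Markov chains and its application to stochastic reaction networks // arXiv preprint, 2024.
12. *Cappelletti D., Cuniberti G.* Positive recurrence of weakly reversible stochastic reaction networks with mass-action kinetics // arXiv:2611.32819.
13. *Peng S. et al.* Weakly reversible stochastic mass-action systems are positive recurrent // arXiv:2611.36789.
14. *Diaconis P., Sturmfels B.* Algebraic algorithms for sampling from conditional distributions // Ann. Statist. 1998. V. 26. P. 363–397.
15. *Doi M.* Second quantization representation for classical many-particle system // J. Phys. A. 1976. V. 9. P. 1465–1477.
16. *Boudou A.-S., Caputo P., Dai Pra P., Posta G.* Spectral gap estimates for interacting particle systems via a Bochner-type identity // J. Funct. Anal. 2006. V. 232. P. 222–258.
17. *Shalit O.M.* Stable polynomial division and essential normality of graded Hilbert modules // J. London Math. Soc. 2011. V. 83. P. 273–289.
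18. *Murota K., Saito H., Weismantel R.* Optimality criterion for a class of nonlinear integer programs // Oper. Res. Lett. 2004. V. 32. P. 468–472.
19. *Saloff-Coste L.* Lectures on finite Markov chains // Lecture Notes in Math. V. 1665. Springer, 1997. P. 301–413.
20. *Collins M., Schapire R.E., Singer Y.* Logistic regression, AdaBoost and Bregman distances // Machine Learning. 2002. V. 48. P. 253–285.
21. *Gasnikov A.V., Gasnikova E.V., Mendel M.A., Chepurchenko K.V.* Evolutionary derivations of the entropy model for computing a correspondence matrix (in Russian) // arXiv:1508.01077.
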